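# Anisotropic Optimal Transport and Triangular Flows: Cost-Independent Interior Regularity, Stability, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Knöthe-Rosenblatt map that underlies triangular flows is a limit of optimal transport maps for increasingly anisotropic quadratic costs. Classical regularity estimates for these maps degenerate in the limit. For Lipschitz densities bounded away from zero on bounded convex domains, we prove that the optimal maps for *all* positive definite quadratic costs satisfy one and the same interior bi-Lipschitz bound. No smoothness of the boundaries is needed, and examples show that the regularity obtained cannot be improved. Under the same assumptions, convergence to the Knöthe-Rosenblatt map is locally uniform, and the maps obey a pointwise stability estimate that is independent of the cost. For an $s$-smooth density on a known convex domain in dimension $d\ge2$ and a known reference density, the minimax rate for estimating all these maps simultaneously in interior sup norm is $(\log n/n)^{s/(2s+d-1)}$.

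## 1 Introduction

Triangular flows model a density $f$ on $\mathbb R^d$ through the Knöthe-Rosenblatt (KR) map $S^*$, the monotone triangular map that pushes $f$ onto a reference density $g$. Optimal transport supplies another map $S_A$ from $f$ to $g$ for each cost $(x-\xi)\cdot A(x-\xi)$ with $A\succ0$. Carlier, Galichon and Santambrogio [10] linked the two constructions: $S_A\to S^*$ in $L^2(f)$ when $A$ is diagonal and its entries separate in scale.

Irons, Scetbon, Pal and Harchaoui [18] developed a statistical theory of triangular flows for smooth positive densities on convex supports. They interpreted their coordinate ordering theorem through this limit, suggesting that an anisotropic cost promotes regularity of $S_A$. This raises a basic question: what regularity of $S_A$ survives when the cost degenerates?

Caffarelli's theory [6, 7, 8] does not answer it. After a linear change of variables, $S_A$ is a Brenier map between thin domains, and the known constants depend on their eccentricity. Recent results on convex domains [11] and on stability [9] also concern a fixed cost, as does the minimax theory of [17]. Bonnotte [4] reached the degenerate limit along a prescribed path of costs, for $C^\infty$ densities on the torus, and left open the case of domains with boundary. Baptista et al. [3] quantified the limit for Gaussians, with a bound on the statistical error that diverges as the cost degenerates.

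**Contributions.** We work with Lipschitz densities bounded away from zero on arbitrary bounded convex domains.

- Theorem 3.2 bounds $DS_A$ and its inverse on compact subsets of the domain, independently of $A$. Corollary 3.3 upgrades the convergence in [10] to locally uniform convergence.
- Theorem 4.1 shows that, at interior points, $S_A$ is a Lipschitz function of the densities, again independently of $A$. The densities need only be close in a norm built from their integrals over line segments.
- Theorem 4.2 gives the minimax rate, in interior sup norm, for estimating the whole family $(S_A)_{A\succ0}$ when the support and reference density are known. It equals the rate for a single KR map. The recent survey [2] notes the absence of matching bounds even for the latter.

The proof studies the linearized Monge-Ampère equation. Both the source and the target coordinates almost solve this equation, and so do trace-free bilinear forms in them. We use these functions in place of Taylor polynomials, at scales on which some directions of the domain have collapsed.

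The iteration follows the compactness method of Avellaneda and Lin [1]. Harmonic approximation for optimal transport, and the use of monotonicity to pass from $L^2$ to $L^\infty$ bounds, appear in Goldman and Otto [14]. We use the Brascamp-Lieb inequality as a Poincaré inequality, as do Delalande and Mérigot [12]. Estimates for collapsing Calabi-Yau metrics [16] are a complex-geometric analogue of our problem.

## 2 Anisotropic Transport

Throughout, $d\ge2$, and $f,g$ are probability densities on bounded open convex sets $\mathcal X,\mathcal Y\subset\mathbb R^d$. For $\kappa>0$, let $\mathcal X_\kappa$ be the convex set of points of $\mathcal X$ at distance at least $\kappa$ from $\partial\mathcal X$, and define $\mathcal Y_\kappa$ likewise. We write $D_j=\partial/\partial x_j$.

**Quadratic costs.** For symmetric $A\succ0$, the map $S_A$ minimizes $\int (x-S(x))\cdot A(x-S(x))f(x)\,dx$ subject to $S\#f=g$. By Brenier's theorem it is unique, and $AS_A$ is the gradient of a convex function. Its inverse is the optimal map from $g$ to $f$.

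**Knöthe-Rosenblatt limit.** The component $S_k^*$ depends on $(x_k,\dots,x_d)$. It is the increasing map from the conditional law of $x_k$ given $x_{k+1:d}$ under $f$ to the conditional law of $\xi_k$ given $\xi_{k+1:d}=S^*_{k+1:d}(x)$ under $g$. The theorem of [10] states that $S_A\to S^*$ in $L^2(f)$ when

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \max_{k<d}\lambda_k/\lambda_{k+1}\to0.\tag{1}$$

**Obstructions.** This limit restricts the estimates that can hold for all costs.

**Proposition 2.1.** *Let $d=2$ and let $g$ be uniform on $(-1,1)^2$.*

1. *If $f$ is uniform on $\{|x_1|+|x_2|<1\}$, the Jacobians $DS_A$ are neither uniformly bounded on $\mathcal X$ nor locally equicontinuous.*
2. *If $f=\frac14(1+\frac12x_1|x_2|^\beta)$ on $(-1,1)^2$, with $0<\beta<1$, they are not locally uniformly bounded.*

*Proof.* In the first case $S_1^*=x_1/(1-|x_2|)$, which is neither globally Lipschitz nor $C^1$. In the second, $S_1^*=x_1+\frac14(x_1^2-1)|x_2|^\beta$, which is not locally Lipschitz. By the Arzelà-Ascoli theorem, each excluded bound would pass to the limit (1). ∎

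Thus the most one can expect in general is an interior Lipschitz bound for Lipschitz densities.

## 3 Uniform Regularity

Fix $\Lambda\ge1$.

**Assumption 3.1.** The convex sets $\mathcal X,\mathcal Y$ contain the ball of radius $1/\Lambda$ about the origin and lie in the ball of radius $\Lambda$.

**Assumption 3.2.** On their domains, $1/\Lambda\le f,g\le\Lambda$.

**Assumption 3.3.** On their domains, $f$ and $g$ are $\Lambda$-Lipschitz.

Under these assumptions each $S_A$ is a $C^1$ diffeomorphism of $\mathcal X$ onto $\mathcal Y$ [6, 7]. We call the data *smooth* if, in addition, the domains are $C^\infty$ and uniformly convex and the densities are $C^\infty$ up to the boundary. Then $S_A$ is a smooth diffeomorphism of the closures [8, 21].

For a continuous function $q$ on a convex domain, set

$$\|q\|_{\rm seg}=\sup_I\,|I|^{-1/2}\Big|\int_Iq\Big|,$$

where $I$ ranges over line segments in the domain and $|I|$ is length. Note that $\|q\|_{\rm seg}\le\sqrt{2\Lambda}\,\|q\|_\infty$.

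### 3.1 The linearized problem

Suppose the data are smooth. The assumptions are invariant under rotations, and $S_A$ is unchanged when $A$ is multiplied by a positive scalar. We may therefore take

$$A=\operatorname{diag}(\ell_1^2,\dots,\ell_d^2),\qquad 0<\ell_1\le\dots\le\ell_d=1.$$

Write $S=S_A$, fix $x^\circ\in\mathcal X_\kappa$, and introduce two coordinate systems on $\overline{\mathcal X}$:

$$z_i=\ell_i(x_i-x_i^\circ),\qquad y_i=\ell_i\big(S_i(x)-S_i(x^\circ)\big).$$

Then $y=\nabla\varphi(z)$, where $\varphi(0)=0$ and $H=D^2\varphi\succ0$. Let $\mu=f\,dx$. For smooth functions on $\overline{\mathcal X}$, define

$$\Gamma(u,w)=H^{-1}\nabla_zu\cdot\nabla_zw,\qquad \Gamma(u)=\Gamma(u,u),\qquad \mathcal E(u,w)=\int\Gamma(u,w)\,d\mu.$$

The chain rule gives

$$\Gamma(y_b,w)=\partial_{z_b}w,\qquad \Gamma(z_b,w)=\partial_{y_b}w,\qquad \Gamma(z_b,y_c)=\delta_{bc}.\tag{2}$$

Let $\bar\mu$ be the sum of $\mu$, the surface measure of $\partial\mathcal X$, and the surface measure of $\partial\mathcal Y$ carried to $\partial\mathcal X$ by $S^{-1}$. Integrating by parts in $\mathcal X$ and in $\mathcal Y$ respectively, we obtain

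$$|\mathcal E(y_b,w)|+|\mathcal E(z_b,w)|\le \frac C{\ell_b}\int|w|\,d\bar\mu.\tag{3}$$

By (2) and the product rule,

$$\mathcal E(z_by_c,w)=\mathcal E(y_c,z_bw)+\mathcal E(z_b,y_cw)-2\delta_{bc}\int w\,d\mu.\tag{4}$$

The following estimate is the core of the paper. It is proved in the Supplement.

**Proposition 3.1.** *Let smooth data satisfy Assumptions 3.1–3.3, and let $u$ be smooth. Suppose that for all smooth $w$,*

$$\mathcal E(u,w)=\int\alpha w\,d\bar\mu+\int qw\,dx,\qquad\text{where } |\alpha|\le1\text{ and }\|q\|_{\rm seg}\le1.$$

*Then $|\partial_{z_b}u(x^\circ)|\le C\ell_b$ for every $b$, with $C=C(d,\Lambda,\kappa)$.*

### 3.2 Lipschitz bounds for all costs

**Theorem 3.2.** *Suppose Assumptions 3.1–3.3 hold. For each $\kappa>0$ there is $C=C(d,\Lambda,\kappa)$ such that, for every $A\succ0$ and $x\in\mathcal X_\kappa$,*

$$\|DS_A(x)\|\le C,\qquad \|DS_A(x)^{-1}\|\le C,\qquad S_A(x)\in\mathcal Y_{1/C}.$$

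*The norms are Euclidean operator norms.*

*Proof.* First take smooth data. Integration by parts shows that $\mathcal E(\ell_jy_j,w)=\int fD_jw\,dx$ equals $\int\alpha w\,d\bar\mu$ with $|\alpha|\le\Lambda^2$. Proposition 3.1 gives $\ell_j|H_{jb}|\le C\ell_b$ at $x^\circ$. Since $D_jS_b=\ell_jH_{bj}/\ell_b$, the first bound follows.

For general data, exhaust both domains from inside by smooth uniformly convex sets, and mollify and renormalize the densities. The approximations eventually satisfy the assumptions with $2\Lambda$, so their maps are locally equi-Lipschitz. By stability of optimal plans [22, Theorem 5.20] and uniqueness, they converge locally uniformly to $S_A$. The first bound passes to the limit.

The second bound follows from $\det DS_A=f/g(S_A)\ge\Lambda^{-2}$. Applying it on the ball of radius $\kappa/2$ about $x$ shows that the image of this ball contains a ball of fixed radius about $S_A(x)$. ∎

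In particular, let $L$ be any invertible matrix. The Brenier potential from $L\#f$ to $L\#g$ has Hessian between $C^{-1}I$ and $CI$ on $L\mathcal X_\kappa$, however thin $L\mathcal X$ is. Indeed, this Hessian is similar to $DS_A$ for $A=L^\top L$.

**Uniform convergence.**

**Corollary 3.3.** *Suppose Assumptions 3.1–3.3 hold and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Then*

$$|D_j(S_A)_k|\le C\min(1,\lambda_j/\lambda_k)\quad\text{on }\mathcal X_\kappa.$$

*In the limit (1), $S_A\to S^*$ in $C^{0,\beta}(\mathcal X_\kappa)$ and $S_A^{-1}\to(S^*)^{-1}$ in $C^{0,\beta}(\mathcal Y_\kappa)$, for every $\beta<1$.*

*Proof.* The matrix $A\,DS_A$ is symmetric, so $\lambda_kD_j(S_A)_k=\lambda_jD_k(S_A)_j$. Theorem 3.2 then gives the bound. It also makes the maps and their inverses precompact in $C^{0,\beta}$, and [10] identifies the limits. ∎

## 4 Stability and Minimax Rates

**Pointwise stability.**

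**Theorem 4.1.** *Let $(f,g)$ and $(\tilde f,\tilde g)$ satisfy Assumptions 3.1–3.3 on the same pair of domains, with optimal maps $S_A$ and $\tilde S_A$. Then*

$$\sup_{A\succ0}\|S_A-\tilde S_A\|_{L^\infty(\mathcal X_\kappa)}\le C(d,\Lambda,\kappa)\big(\|f-\tilde f\|_{\rm seg}+\|g-\tilde g\|_{\rm seg}\big).$$

*Proof.* Suppose first that $g=\tilde g$. Mollification does not increase the segment norm, and the normalizing constants in the approximation above tend to one. We may thus assume that the data are smooth.

Put $f_t=(1-t)f+t\tilde f$. Write the corresponding map as $A^{1/2}S_t=\nabla_z\varphi_t$, with $\varphi_t(0)=0$. By the implicit function theorem, $t\mapsto\varphi_t$ is continuously differentiable in $C^2(\overline{\mathcal X})$; see [15]. Its derivative $\dot\varphi_t$ solves a uniformly elliptic Neumann problem with smooth data, so it is smooth.

Differentiate $\int\eta(S_t)f_t\,dx=\int\eta g$ and put $w=\eta\circ S_t$. With $\mathcal E_t$ the form associated with $(f_t,g)$, this gives

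$$\mathcal E_t(\dot\varphi_t,w)=\int(f-\tilde f)\,w\,dx$$

for all smooth $w$. By Proposition 3.1, on $\mathcal X_\kappa$,

$$|(\dot S_t)_b|=\ell_b^{-1}|\partial_{z_b}\dot\varphi_t|\le C\|f-\tilde f\|_{\rm seg}.$$

Integrating in $t$ proves this case.

Now suppose $f=\tilde f$. The first case applies to the inverse maps $T,\tilde T$. For $x\in\mathcal X_\kappa$ and $\xi=S_A(x)$, Theorem 3.2 places $\xi$ in $\mathcal Y_c$ and both $T\xi,\tilde T\xi$ in $\mathcal X_{c'}$, for some $c,c'>0$ independent of $A$. Hence

$$|\tilde S_A(x)-S_A(x)|=|\tilde S_A(T\xi)-\tilde S_A(\tilde T\xi)|\le C|T\xi-\tilde T\xi|\le C\|g-\tilde g\|_{\rm seg}.$$

The triangle inequality completes the proof. ∎

**Estimating all the maps at once.** Fix $\mathcal X$, $\mathcal Y$, $g$ and an integer $s\ge1$. Let $\mathcal F_s$ consist of the $C^s$ densities on $\mathcal X$ that satisfy our assumptions and have partial derivatives up to order $s$ bounded by $\Lambda$. We observe $X^1,\dots,X^n$ drawn independently from $f\in\mathcal F_s$.

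**Theorem 4.2.** *Suppose Assumptions 3.1–3.3 hold, $1/\Lambda<\operatorname{vol}(\mathcal X)<\Lambda$, and $0<\kappa<1/\Lambda$. Then*

$$\inf_{(\hat S_A)}\ \sup_{f\in\mathcal F_s}\ \mathbb E\sup_{A\succ0}\|\hat S_A-S_A\|_{L^\infty(\mathcal X_\kappa)}\asymp\Big(\frac{\log n}n\Big)^{s/(2s+d-1)}.$$

*The upper bound is attained by the optimal maps of a single density estimate. The minimax rate for $S^*$ alone, in the same norm, is the same.*

*Proof.* Let $h=(\log n/n)^{1/(2s+d-1)}$.

*Upper bound.* Choose smooth functions $k_\gamma$, $|\gamma|<s$, supported in the ball of radius $1/\Lambda$ and dual to the monomials of degree less than $s$. Then $k(w,x)=\sum_\gamma x^\gamma k_\gamma(w)$ satisfies $\int k(w,x)p(w)\,dw=p(x)$ for every polynomial $p$ of such degree. Define

$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^nk\Big(\frac{X^i-(1-h)x}h,\,x\Big).$$

By convexity, $x+h(w-x)\in\mathcal X$ for $w$ in the support of $k$. Taylor's theorem therefore gives $\|\mathbb E\hat f-f\|_\infty\le Ch^s$ on all of $\mathcal X$.

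For a segment $I$ of length $t$, the statistic $t^{-1/2}\int_I\hat f$ is an average of $n$ independent terms. Each is bounded by $Ct^{-1/2}\min(t,h)h^{-d}\le Ch^{1/2-d}$. Each vanishes unless its observation lies in a set of volume $C(t+h)h^{d-1}$, so its variance is at most $Ch^{1-d}$.

The terms are $\frac12$-Hölder in the endpoints of $I$, with constant polynomial in $n$. Bernstein's inequality over a net of polynomial size gives

$$\mathbb E\|\hat f-\mathbb E\hat f\|_{\rm seg}\lesssim\sqrt{\frac{h^{1-d}\log n}n}+\frac{h^{1/2-d}\log n}n=h^s+h^{2s-1/2}\lesssim h^s.$$

From a countable dense subset of $\mathcal F_s$, choose $f_n$ minimizing $\|f_n-\hat f\|_{\rm seg}$ to within $h^s$. Then $\mathbb E\|f_n-f\|_{\rm seg}\lesssim h^s$, and Theorem 4.1 applies to the optimal maps from $f_n$ to $g$. By Corollary 3.3 the bound also holds for the KR map of $f_n$.

*Lower bound.* By Corollary 3.3, the distance between two families $(S_A)$ dominates the distance between their KR maps. It suffices to separate the latter.

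Let $f_0$ be uniform on $\mathcal X$. Choose a smooth function $\omega_1$ on $\mathbb R$ with small support, $\int\omega_1=0$ and $\int_{-\infty}^0\omega_1\ne0$. Choose a smooth bump $\omega_2$ on $\mathbb R^{d-1}$ with $\omega_2(0)=1$. Set

$$f_j(x)=f_0+c\,h^s\,\omega_1(x_1)\,\omega_2\big((x_{2:d}-t_j)/h\big).$$

We take $N\asymp h^{1-d}$ centers $t_j$, so that the perturbations have disjoint supports in a small ball inside $\mathcal X_\kappa$. For small $c$, every $f_j$ belongs to $\mathcal F_s$.

These densities have the same marginal in $x_{2:d}$, hence the same components $S^*_{2:d}$. At $(0,t_j)$, the conditional distribution functions of $x_1$ under $f_j$ and $f_{j'}$, $j'\ne j$, differ by at least a constant multiple of $ch^s$. The relevant conditional densities of $g$ are uniformly bounded, because $S^*$ maps $\mathcal X_\kappa$ into $\mathcal Y_{1/C}$. The KR maps are therefore separated by a constant multiple of $ch^s$.

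Finally, $n\,\mathrm{KL}(f_j\|f_0)\le Cc^2nh^{2s+d-1}=Cc^2\log n$, while $\log N\asymp\log n$. For small $c$, Fano's inequality [20, Chapter 2] gives the lower bound. ∎

## 5 Discussion

Under Assumptions 3.1–3.3, the optimal maps for all quadratic costs lie in one compact class of locally Lipschitz maps. By Corollary 3.3 and rotation invariance, so do the KR maps in every ordering and every orthonormal frame. The estimator of Theorem 4.2 recovers all of them at a common rate, so the cost or the ordering may be chosen after seeing the data without weakening that guarantee.

Our constants come from compactness and are not explicit. We have not determined their dependence on the dimension or on the distance to the boundary, and we do not treat unbounded supports.

## Supplement: Proof of Proposition 3.1

We use the notation of Section 3.1. At a scale $r$ with $\ell_k\ll r\ll\ell_{k+1}$, the first $k$ directions have collapsed. Sections A.1–A.3 treat such scales. Section A.4 treats the scales comparable to some $\ell_k$.

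### A.1 Functional inequalities

**Lemma A.1.** *Let $U\subset\mathcal X$ be open and convex, and let $N\ge\operatorname{diam}z(U)\cdot\operatorname{diam}y(U)$. If $w_U$ is the $\mu$-mean of $w$ on $U$, then*

$$\int_U(w-w_U)^2\,d\mu\le C(\Lambda)\,N\int_U\Gamma(w)\,d\mu.$$

*Proof.* The Brascamp-Lieb inequality [5] states that $\operatorname{Var}_\nu w\le\int(D^2V)^{-1}\nabla w\cdot\nabla w\,d\nu$ for a probability measure $\nu\propto e^{-V}$ on a convex set, when $D^2V\succ0$. Subtract from $\varphi$ a tangent plane at a point of $U$, and divide by $N$ to obtain $V$. Then $0\le V\le1$ on $U$ and $D^2V=H/N$. The measure $\nu$ is therefore comparable to the normalized restriction of $\mu$ to $U$, and the claim follows. ∎

Let $0\le k<d$, and set

$$F=\{1,\dots,k\},\qquad B=\{k+1,\dots,d\},\qquad \rho=\ell_{k+1},\qquad \ell_0=0.$$

We call $(B,P)$ an *$M$-frame* if $P$ is a positive definite matrix on $\mathbb R^B$ with $\|P^{\pm1}\|\le M$, and some $\xi^*\in\mathcal Y_{1/M}$ satisfies $\xi_B^*=S_B(x^\circ)$.

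Through Section A.3 we fix an $M$-frame, and constants depend only on $d,\Lambda,\kappa,M$. We replace $z_B$ by $P^{1/2}z_B$ and $y_B$ by $P^{-1/2}y_B$. This preserves $\Gamma$, the relation $y=\nabla\varphi(z)$, and identities (2) and (4). For $b\in B$, estimate (3) holds with $\rho$ in place of $\ell_b$. Put

$$\Omega_r=\{x\in\overline{\mathcal X}:|z_B|<r\},\qquad v=y_B-z_B.$$

A scale $r$ is *$\varepsilon$-flat* if

$$\ell_k\le\varepsilon r,\qquad r\le\varepsilon\rho,\qquad |v|\le\varepsilon r\ \text{ on }\Omega_{2r}.$$

We always take $\varepsilon$ below a small constant. At a flat scale, $|z_F|+|y_F|\le C\varepsilon r$ everywhere, and $|z|+|y|\le Cr$ on $\Omega_{2r}$. If $r$ is $\varepsilon$-flat and $t\le1$, then $tr$ is $(\varepsilon/t)$-flat.

Near $x_B^\circ$, the $B$-marginal of $f$ is bounded below and Lipschitz. Indeed, consider slices of $\mathcal X$ over two points within $\kappa/2$ of $x_B^\circ$, at distance $t$ from each other. By convexity, each contains the other scaled by $1-Ct$ about $x_F^\circ$. At an $\varepsilon$-flat scale, it follows that the density of $z_B$ is constant up to a factor $1+O(\varepsilon)$ on $\{|z_B|<2r\}$, and

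$$\mu(\Omega_t)\asymp\prod_{b\in B}(t/\ell_b),\qquad t\le2r.\tag{5}$$

Define the local energy and residual by

$$\langle u\rangle_r^2=\frac1{\mu(\Omega_r)}\int_{\Omega_r}\Gamma(u)\,d\mu,\qquad [u]_r=\sup_w\frac{|\mathcal E(u,w)|}{\mu(\Omega_r)\langle w\rangle_r}.$$

The supremum is over smooth nonzero $w$ supported in $\Omega_r$. Such $w$ need not vanish on $\partial\mathcal X$.

**Lemma A.2.** *If $r$ is $\varepsilon$-flat, then for every smooth $w$ and $b\in B$,*

$$\int_{\Omega_{3r/2}}w^2\,d\bar\mu\le C\int_{\Omega_{2r}}\big(w^2+r^2\Gamma(w)\big)\,d\mu,\tag{6}$$

$$\int_{\Omega_r}w^2\big(\Gamma(y_b)+\Gamma(z_b)\big)\,d\mu\le C\int_{\Omega_{2r}}\big(w^2+\varepsilon^2r^2\Gamma(w)\big)\,d\mu,\tag{7}$$

$$\langle v_b\rangle_r^2\le C\varepsilon.\tag{8}$$

*Without any frame or flatness assumption, $\int w^2\,d\bar\mu\le C\int(w^2+\Gamma(w))\,d\mu$.*

*Proof of (6).* Take a radial cutoff $\chi_0$ equal to one up to radius $1.6r$ and zero beyond $1.8r$. Set $\chi=\chi_0(z_B)$ and $\tilde\chi=\chi_0(y_B)1_{\Omega_{2r}}$. By flatness both are smooth, supported in $\Omega_{2r}$, and equal to one on $\Omega_{3r/2}$.

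Let $Z=(x-x^\circ)\cdot\nabla_x=z\cdot\nabla_z$ and $\psi=z\cdot y-\varphi$. Convexity gives $0\le\varphi\le z\cdot y$, so $|\psi|\le N:=Cr^2$ on $\Omega_{2r}$. Moreover,

$$Z\psi=Hz\cdot z\ge0,\qquad (Zw)^2\le(Z\psi)\,\Gamma(w).$$

With $\nu$ the outer normal, the divergence theorem gives

$$\int_{\partial\mathcal X}\chi^2w^2(2N-\psi)\,(x-x^\circ)\cdot\nu+\int\chi^2w^2Z\psi\,dx=\int(2N-\psi)\big[(d\chi^2+Z\chi^2)w^2+2\chi^2wZw\big]\,dx.$$

Here $(x-x^\circ)\cdot\nu\ge\kappa$ by convexity, and $|Z\chi^2|\le C$. The last term on the right is at most $\int\chi^2(w^2Z\psi+9N^2\Gamma(w))\,dx$. Cancelling and dividing by $N$ bounds the integral of $w^2$ over the source boundary.

For the target boundary, argue in the variable $\xi=S(x)$. Let $y^*$ be the value of $y$ at $\xi^*$, so that $y_B^*=0$ and $|y^*|\le C\varepsilon r$. Use $\tilde\chi$ and

$$Z=(\xi-\xi^*)\cdot\nabla_\xi=(y-y^*)\cdot\nabla_y,\qquad \psi=\varphi-y^*\cdot z.$$

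Then $Z\psi=H^{-1}(y-y^*)\cdot(y-y^*)$, and the same inequalities hold with $1/M$ in place of $\kappa$. This proves (6). The global inequality follows in the same way, with no cutoffs, $N=C$ and $\xi^*=0$.

*Proof of (7).* Now take the cutoff radii to be $1.1r$ and $1.3r$. Since $\Gamma(y_b,v_b)=\Gamma(y_b)-1$,

$$\int\chi^2w^2(\Gamma(y_b)-1)\,d\mu=\mathcal E(y_b,\chi^2w^2v_b)-\int v_bw^2\,\partial_{z_b}\chi^2\,d\mu-2\int v_b\chi^2w\,\Gamma(y_b,w)\,d\mu.$$

By (3) and (6), the first term is bounded by $C\varepsilon^2\int_{\Omega_{2r}}(w^2+r^2\Gamma(w))\,d\mu$. The second is bounded by $C\varepsilon\int_{\Omega_{2r}}w^2\,d\mu$. The third is bounded by

$$\tfrac12\int\chi^2w^2\Gamma(y_b)\,d\mu+2\varepsilon^2r^2\int_{\Omega_{2r}}\Gamma(w)\,d\mu.$$

This proves the estimate for $\Gamma(y_b)$. Exchanging $y$ with $z$, and $\chi$ with $\tilde\chi$, proves it for $\Gamma(z_b)$.

*Proof of (8).* With $w=1$, the last two computations give

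$$\int\chi^2(\Gamma(y_b)-1)\,d\mu+\int\tilde\chi^2(\Gamma(z_b)-1)\,d\mu\le C\varepsilon\mu(\Omega_r).$$

We have $\Gamma(v_b)=\Gamma(y_b)+\Gamma(z_b)-2\ge0$ and $|\chi^2-\tilde\chi^2|\le C\varepsilon$. Therefore

$$\int\min(\chi^2,\tilde\chi^2)\,\Gamma(v_b)\,d\mu\le C\varepsilon\mu(\Omega_r)+\int|\chi^2-\tilde\chi^2|\,d\mu\le C\varepsilon\mu(\Omega_r).\qquad∎$$

Suppose $r$ is flat and $w$ is supported in $\Omega_r$. Then $w$ vanishes on a fixed fraction of $\Omega_{2r}$, so Lemma A.1 gives $\int w^2d\mu\le Cr^2\mathcal E(w,w)$. Applying (6) to $w$ and to $1$ yields

$$\int|w|\,d\bar\mu\le Cr\,\mu(\Omega_r)\langle w\rangle_r.\tag{9}$$

A *corrector* is a function

$$\pi=p\cdot z_B+z_B\cdot Qy_B,\qquad \operatorname{tr}Q=0.$$

This form is unaffected by the normalization by $P$. By (3), (4), (7) and (9), at a flat scale,

$$\langle\pi\rangle_r\le C(|p|+r|Q|),\qquad [\pi]_r\le \frac{Cr}{\rho}\,(|p|+r|Q|).\tag{10}$$

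If, in the original coordinates, $\pi$ involves only indices with $\ell_b\ge\rho'$, the same argument allows $\rho'$ in place of $\rho$.

### A.2 Decay at a flat scale

**Lemma A.3.** *There are $\theta\in(0,1/16)$, $\varepsilon_1>0$ and $C$ with the following property. If $r$ is $\varepsilon_1$-flat, every smooth $u$ admits a corrector $\pi$ such that*

$$|p|+r|Q|\le C\langle u\rangle_r,\qquad \langle u-\pi\rangle_{\theta r}\le\frac\theta4\langle u\rangle_r+C[u]_r.$$

*Proof.* We show that there is $C_0$ such that, for each $\theta<1/16$, the following holds for sufficiently small $\varepsilon$. If $r$ is $\varepsilon$-flat and $[u]_r\le\varepsilon\langle u\rangle_r$, then some corrector satisfies

$$|p|+r|Q|\le C_0\langle u\rangle_r,\qquad \langle u-\pi\rangle_{\theta r}\le C_0\theta^2\langle u\rangle_r.\tag{11}$$

This implies the lemma: fix $\theta$ with $C_0\theta\le1/4$, and take $\pi=0$ whenever $[u]_r>\varepsilon\langle u\rangle_r$.

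Suppose (11) fails along a sequence of data with $\varepsilon\to0$ and $k$ fixed. Divide $z$ and $y$ by $r$, so that $r=1$. Multiply $\mu$ and $\bar\mu$ by a common constant so that the density of $z_B$ tends uniformly to one on the ball of radius $2$. Estimate (3) now has constant $C\varepsilon$ for $b\in B$. Normalize $u$ to have mean zero on $\Omega_1$ and $\langle u\rangle_1=1$.

*Compactness.* By Lemma A.1, $\|u\|_{L^2(\Omega_1)}\le C$. Along a subsequence, the conditional means of $u$ given $z_B$ converge weakly in $L^2$ of the unit ball to a function $u_\infty$ with $\|u_\infty\|_2\le C$.

Cover the ball of radius $1/2$ by disjoint cubes of small side $\delta$. Over each cube, $z$ and $y$ have oscillation at most $C(\delta+\varepsilon)$. By Lemma A.1, $u$ is within $C(\delta+\varepsilon)$ in $L^2$ of its means over the cubes. These means converge to those of $u_\infty$. Letting $\delta\to0$, we obtain

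$$\|u-u_\infty(z_B)\|_{L^2(\Omega_{1/2})}\to0.\tag{12}$$

*The limit is harmonic.* Let $\eta(z_B)$ be smooth and supported in the ball of radius $1/2$. Its energy is bounded by (7), so $\mathcal E(u,\eta)\to0$. On the other hand, by (8) and (2),

$$\begin{aligned}\mathcal E(u,\eta)&=\sum_{b\in B}\int\partial_b\eta\,\Gamma(u,z_b)\,d\mu=\sum_{b\in B}\int\partial_b\eta\,\Gamma(u,y_b)\,d\mu+o(1)\\&=\sum_{b\in B}\mathcal E(y_b,u\,\partial_b\eta)-\int u\,\Delta\eta\,d\mu+o(1).\end{aligned}$$

The last sum tends to zero by (3) and by (6) at scale $1/2$. Hence $\Delta u_\infty=0$ in the ball of radius $1/2$.

*Energy decay.* Set $p=\nabla u_\infty(0)$ and $Q=\frac12D^2u_\infty(0)$. Then $\operatorname{tr}Q=0$ and $|p|+|Q|\le C$. By (10), the function $\tilde u=u-u_\infty(0)-\pi$ satisfies $\langle\tilde u\rangle_1\le C$ and $[\tilde u]_1\to0$. By (12), flatness and interior estimates for harmonic functions,

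$$\int_{\Omega_{4\theta}}\tilde u^2\,d\mu\le C\theta^6\mu(\Omega_\theta)+o(1).$$

Let $\zeta(z_B)$ be a cutoff equal to one on $\Omega_\theta$ and supported in $\Omega_{2\theta}$. Estimate (7) at scale $2\theta$ gives

$$\int\tilde u^2\,\Gamma(\zeta)\,d\mu\le C\theta^4\mu(\Omega_\theta)+o(1).$$

In particular $\zeta^2\tilde u$ has bounded energy, so $\mathcal E(\tilde u,\zeta^2\tilde u)\to0$. The identity

$$\int\Gamma(\zeta\tilde u)\,d\mu=\mathcal E(\tilde u,\zeta^2\tilde u)+\int\tilde u^2\,\Gamma(\zeta)\,d\mu$$

now gives $\limsup\langle\tilde u\rangle_\theta\le C\theta^2$. The constants do not depend on $\theta$ or on the sequence. For large $C_0$, this contradicts the failure of (11). ∎

### A.3 Iteration and persistence of flatness

Write $r_i=\theta^ir_0$.

**Lemma A.4.** *There is $\varepsilon_2>0$ with the following property. Suppose $r_0,\dots,r_J$ are $\varepsilon_2$-flat, where $J\le\infty$. Suppose also that*

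$$\langle u\rangle_{r_0}\le\sigma_0r_0,\qquad [u]_{r_i}\le\sigma_ir_i,$$

*for a nondecreasing sequence $(\sigma_i)$. Then there are correctors $\pi_i$ such that, for all $i\le J$,*

$$\Big\langle u-\sum_{j<i}\pi_j\Big\rangle_{r_i}+|p_i|+r_i|Q_i|\le C\sigma_ir_i.$$

*Proof.* Apply Lemma A.3 successively to $u_i=u-\sum_{j<i}\pi_j$, and put $e_i=\langle u_i\rangle_{r_i}/r_i$. Then $|p_i|+r_i|Q_i|\le Ce_ir_i$. By (10),

$$e_{i+1}\le\tfrac14e_i+C\sigma_i+C\sum_{j<i}e_jr_j/\rho.$$

Since $\sum_jr_j/\rho\le2\varepsilon_2$, for small $\varepsilon_2$ we obtain $e_{i+1}\le\frac12\max_{j\le i}e_j+C\sigma_i$. Induction gives $e_i\le C\sigma_i$. ∎

**Lemma A.5.** *There is $\varepsilon_0>0$ such that, if $r_0$ is $\varepsilon_0$-flat, then every $r_i\ge\ell_k/\varepsilon_0$ is $\varepsilon_2$-flat. For each such $i$ there is a matrix $P_i$ with $\|P_i-I\|\le1/2$ and, componentwise,*

$$\langle y_B-P_iz_B\rangle_{r_i}\le C(i+1)\theta^i.\tag{13}$$

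*Proof.* Suppose $r_0,\dots,r_i$ are $\varepsilon_2$-flat and $r_i\ge\ell_k/\varepsilon_0$. By (8), (3) and (9), Lemma A.4 applies to each $v_b$ with $\sigma_j=C\sqrt{\varepsilon_0}/r_0$. The resulting coefficients satisfy

$$|p_j|\le C\sqrt{\varepsilon_0}\,\theta^j,\qquad |Q_j|\le C\sqrt{\varepsilon_0}/r_0.$$

Let row $b$ of $P_i-I$ be $\sum_{j<i}p_j$. Using (10) for the bilinear terms gives (13). It also gives $\langle v_b\rangle_{r_i}\le C\sqrt{\varepsilon_0}$, with $C$ independent of $i$.

It remains to prove flatness at the next scale. Rescale so that $r_i=1$. By Lemma A.1 there is a constant vector $c$ such that $\tilde v=v-c$ has root mean square at most $C\sqrt{\varepsilon_0}$ on $\Omega_1$. Monotonicity of $\nabla\varphi$ gives

$$(y_B'-y_B)\cdot(z_B'-z_B)\ge-C\varepsilon_0^2$$

for any two points.

Take $z\in\Omega_{1/2}$ with $\tilde v(z)\ne0$, let $e=\tilde v(z)/|\tilde v(z)|$, and let $t\le1/4$. There is a point $z'$ with

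$$|z_B'-z_B-te|<t/2,\qquad |\tilde v(z')|\le Ct^{-d/2}\sqrt{\varepsilon_0}.$$

Substituting $y_B=z_B+c+\tilde v$ in the monotonicity inequality gives

$$|\tilde v(z)|\le C\big(t^{-d/2}\sqrt{\varepsilon_0}+t+\varepsilon_0^2/t\big).$$

Choose $t=\varepsilon_0^{1/(d+2)}$. Since $v(0)=0$, we conclude that $|v|\le C\varepsilon_0^{1/(d+2)}$ on $\Omega_{1/2}$. For small $\varepsilon_0$ this is at most $\varepsilon_2\theta$. Thus $r_{i+1}$ is $\varepsilon_2$-flat provided $r_{i+1}\ge\ell_k/\varepsilon_0$, which closes the induction. ∎

### A.4 Crossing the remaining scales

Consider any sequence of smooth data, weights and points $x^\circ\in\mathcal X_\kappa$, with $d,\Lambda,\kappa$ fixed. We suppress the sequence index and pass freely to subsequences. We may assume that the domains converge in Hausdorff distance, that Lipschitz extensions of the densities converge uniformly on bounded sets, and that $x^\circ$ and $S(x^\circ)$ converge.

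We may also assume that each ratio $\ell_i/\ell_j$ converges in $[0,\infty]$. Group indices with comparable weights into blocks $I_1,\dots,I_m$, starting with the largest weights. Set

$$\rho_a=\min_{i\in I_a}\ell_i,\qquad B_a=I_1\cup\dots\cup I_a.$$

Then $\rho_1\asymp1$, $\rho_{a+1}/\rho_a\to0$, and $\rho_m=\ell_1$.

We use two published results.

- Call a measure on a bounded convex domain *doubling* if $\nu(E)\le C\nu(\frac12E)$ for all ellipsoids $E$ centered in the closed domain. The Brenier map between doubling densities on bounded convex domains is Hölder continuous up to the boundary [19, Theorem 1.1].
- A strictly convex Alexandrov solution of $\det D^2\Psi=G$, with $G$ positive and locally Hölder, is $C^2$ in the interior [6]; see also [13].

**Lemma A.6.** *Along a subsequence, for each $a$ there are a fixed matrix $P^{(a)}$ and a number $M_a$ such that $(B_a,P^{(a)})$ is eventually an $M_a$-frame. For every $\varepsilon>0$ and all sufficiently small $\delta>0$, the scale $\delta\rho_a$ is eventually $\varepsilon$-flat in this frame.*

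*Proof.* We argue by induction on $a$. Write $I=I_a$ and $B=B_{a-1}$, with $B=\varnothing$ when $a=1$.

If $a=1$, put $\Omega=\overline{\mathcal X}$. Otherwise, work in the normalized coordinates of the preceding frame. Apply Lemma A.5 starting from a fixed small multiple of $\rho_{a-1}$. Let $r=r_i$ be the last scale it provides, and put $\Omega=\Omega_r$. Then $r\asymp\rho_a$ and $i\to\infty$.

*The limiting plan.* Let $(\hat z,\hat y)=(z,y)/\rho_a$. Its law under $\mu$ conditioned on $\Omega$ has uniformly bounded support. Along a subsequence, these laws converge weakly to a measure $\gamma$. Their supports converge in Hausdorff distance to a cyclically monotone set $\mathcal G$ containing $\operatorname{supp}\gamma$ and $(0,0)$. Coordinates outside $B_a$ vanish on $\mathcal G$. By Rockafellar's theorem, $\mathcal G\subset\partial\Phi$ for a convex function $\Phi$ on $\mathbb R^{B_a}$.

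On $\Omega$ we have $x_B-x_B^\circ\to0$ uniformly. Hence, under $\gamma$, the variable $\hat z_B$ is uniform on a ball $E$ and independent of $\hat z_I$. The law $f_I$ of $\hat z_I$ is an affine image of the conditional law of $x_I$ given $x_B=x_B^\circ$ for the limiting data. Its domain $U$ is bounded, open and convex, and contains $0$.

Define $g_I$ and its domain $U'$ in the same way from $g$, conditioning on the limit of $S_B(x^\circ)$ and centering at the limit of $S_I(x^\circ)$. The preceding frame ensures that the conditioning point is interior to the projection of the limiting target domain.

*The plan splits.* This step is needed only for $a>1$. By (13) and Lemma A.1, $\hat y_B=P'\hat z_B+c$ holds $\gamma$-almost surely, for some $c$ and some $P'$ within $1/2$ of the identity. Thus $P'$ is symmetric and positive definite, and on $U\times E$,

$$\Phi(\hat z)=\Psi(\hat z_I)+\tfrac12P'\hat z_B\cdot\hat z_B+c\cdot\hat z_B$$

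for a convex $\Psi$. In particular, $\hat y_I=\nabla\Psi(\hat z_I)$ is independent of $\hat y_B$.

To identify the law of $\hat y_I$, consider the event $\{|y_B|<r/2\}$ before passing to the limit. It is connected, because $\mathcal Y$ is convex. It contains $x^\circ$ and, by flatness, does not meet $\{|z_B|=r\}$. It therefore lies in $\Omega_r$. It also contains $\Omega_{r/4}$, so its conditional probability is bounded below. Given this event, the law of $\hat y_I$ converges to $g_I$. By independence, $\hat y_I$ has law $g_I$ under $\gamma$.

Thus $\nabla\Psi$ is the Brenier map from $f_I$ to $g_I$. For $a=1$ the same holds directly, with $\Psi=\Phi$.

*Regularity of the limit.* The densities $f_I,g_I$ are positive and locally Lipschitz in their domains, by the slice argument preceding (5). They are also doubling. To see this, lift the center of an ellipsoid $E'$ to the closed convex slice on which we conditioned. The homothety of ratio $1/2$ about the lifted point maps the part of the slice over $E'$ into the part over $\frac12E'$. Assumption 3.2 then gives doubling.

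Apply [19] in both directions. The map $\nabla\Psi$ is a Hölder homeomorphism of $\overline U$ onto $\overline{U'}$. So $\Psi$ is strictly convex and $\nabla\Psi(U)=U'$. It solves $\det D^2\Psi=f_I/g_I(\nabla\Psi)$ in the Alexandrov sense, and by [6] it is $C^2$ with positive definite Hessian.

Set $P^{(a)}=D^2\Phi(0)$, expressed in the original coordinates. Since $(0,0)\in\mathcal G$, we have $\nabla\Phi(0)=0$ and hence $0\in U'$. The limit of $S_{B_a}(x^\circ)$ is therefore the projection of an interior point of the limiting target domain. This gives the frame property.

Finally, points of $\mathcal G$ with $|\hat z|\le C\delta$ satisfy $\hat y=D^2\Phi(0)\hat z+o(\delta)$. For small $\delta$, the region at scale $2\delta\rho_a$ in the new frame lies in $\Omega$. Hausdorff convergence and $\rho_{a+1}/\rho_a\to0$ (when $a<m$) give the asserted flatness. ∎

### A.5 Proof of Proposition 3.1

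Suppose the proposition fails. Then there is a sequence of data and functions $u$ satisfying its hypotheses, with $|\partial_{z_b}u(x^\circ)|/\ell_b\to\infty$ for some fixed $b$. Apply Lemma A.6. Constants below may depend on the resulting frames, but are uniform along the sequence.

For each $a$, Lemma A.5 provides a window of flat scales $r_{a,i}=\theta_a^i\delta_a\rho_a$. For $a<m$ it ends at a scale $r_{a,J_a}\asymp\rho_{a+1}$. For $a=m$ it is infinite. We choose $\delta_{a+1}$ small enough that the first region of window $a+1$ lies in the last region of window $a$. By (5), these two regions have comparable measure.

**Step 1: the residual of $u$.** We claim that at every scale $r$ in these windows,

$$[u]_r\le Cr\max\{1,(\ell_1/r)^{1/2}\}.\tag{14}$$

The term containing $\alpha$ is handled by (9). For the other term, integrate by parts along chords parallel to the $x_1$-axis. The primitive of $q$ on a chord is bounded by $\sqrt{2\Lambda}$, so

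$$\Big|\int qw\,dx\Big|\le C\int|w|\,d\bar\mu+C\int|D_1w|\,d\mu.\tag{15}$$

By (2), $|D_1w|\le\ell_1(D_1S_1)^{1/2}\,\Gamma(w)^{1/2}$.

If $a<m$, then $\ell_1\le r$ and $\Omega_r$ is a union of whole chords. Since $S_1$ is bounded and increasing along each chord, $\int_{\Omega_r}D_1S_1\,d\mu\le C\mu(\Omega_r)$. Estimates (9) and (15) give $[u]_r\le Cr$.

If $a=m$, then $\Omega_r$ lies in the interior of $\mathcal X$, and its chords have length at most $Cr/\ell_1$. The endpoint terms vanish, and the primitive of $q$ on such a chord is at most $C(r/\ell_1)^{1/2}$. Here (7) gives $\int_{\Omega_r}D_1S_1\,d\mu\le C\mu(\Omega_r)$. Hence $[u]_r\le C(\ell_1r)^{1/2}$, proving (14).

**Step 2: initial energy.** Test the equation with $w=u-\int u\,d\mu$. Use (15), the global trace inequality, Lemma A.1 on $\mathcal X$, and $\int D_1S_1\,d\mu\le C$. This gives $\mathcal E(u,u)\le C\,\mathcal E(u,u)^{1/2}$. Since $\rho_1\asymp1$, we obtain $\langle u\rangle_{r_{1,0}}\le C\rho_1$.

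**Step 3: iteration through the windows.** Set $u^1=u$. Suppose $u^a$ satisfies $\langle u^a\rangle_{r_{a,0}}\le C\rho_a$, and satisfies (14) in window $a$ and all later windows.

Apply Lemma A.4 in window $a$. Take $\sigma_i=C$ if $a<m$, and $\sigma_i=C(\ell_1/r_{m,i})^{1/2}$ if $a=m$. We obtain correctors $\pi_{a,i}$ involving only indices in $B_a$, with

$$\sum_i\big(|p_{a,i}|+r_{a,i}|Q_{a,i}|\big)\le C\rho_a.\tag{16}$$

For $a<m$, put $u^{a+1}=u^a-\sum_{i<J_a}\pi_{a,i}$. Lemma A.4 gives $\langle u^{a+1}\rangle_{r_{a,J_a}}\le C\rho_{a+1}$. By comparability of the regions, the same bound holds at the first scale of the next window.

At any later scale $r$, apply (10) with $\rho'=\rho_a$. Together with (16), it bounds the total residual of the subtracted correctors by $Cr$. Thus $u^{a+1}$ satisfies (14), and the induction continues.

**Step 4: the gradient at $x^\circ$.** Fix a member of the sequence and let $i\to\infty$ in the last window, writing $r=r_{m,i}$. The remainder satisfies

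$$\Big\langle u^m-\sum_{j<i}\pi_{m,j}\Big\rangle_r\le C(\ell_1r)^{1/2}\to0.$$

The bilinear parts of all correctors subtracted so far have total gradient $O(r^{1/2})$ on $\Omega_r$, since $|Q_{m,j}|\le C(\ell_1/r_{m,j})^{1/2}$. As $u$ is smooth and $H$ is continuous and positive definite at $x^\circ$, it follows that, in the original coordinates,

$$\nabla_zu(x^\circ)=\sum_{a,i}p_{a,i},$$

where the sum runs over the subtracted correctors.

An index $b\in I_a$ occurs only in windows $a'\ge a$. By (16),

$$|\partial_{z_b}u(x^\circ)|\le C\sum_{a'\ge a}\rho_{a'}\le C\ell_b.$$

This contradicts the choice of the sequence and proves Proposition 3.1. ∎
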